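# The tail of the response limits the rate of convergence in forecasting of stationary and ergodic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean squared error of static forecasts for stationary and ergodic time series with $d$-dimensional covariates, in excess of the error of the best function in a periodic Sobolev ball of smoothness $p>d/2$. The order of the minimax excess error is determined when $|Y_0|$ is stochastically dominated by an arbitrary positive, square integrable random variable $Z$. The classical rate $n^{-2p/(2p+d)}$ is attainable if and only if $\int_0^\infty \mathbf P\{Z^2>s\}^{d/(2p)}ds<\infty$. In that case we also find the exact constant, in which this integral plays the role of the variance. Polynomial tails of index $2<r<4p/d$ give the rate $n^{-r/(r+2)}$, and square integrability alone guarantees nothing beyond $o(n^{-1/2})$. The slower rates occur even with uniform covariates, a smooth regression function and martingale difference errors, although independent data with the same marginal distribution admit the classical rate. The upper bounds are attained by weakly universally consistent estimates.

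*AMS classification:* Primary 62G08; secondary 62C20, 62M20.

*Key words and phrases:* dependent data, forecasting, heavy tails, minimax lower bound, rate of convergence.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be stationary and ergodic with values in $\mathbb R^d\times\mathbb R$, and let $\mathbf EY_0^2<\infty$. A static forecast $m_n=m_n(X_0,\mathcal D_{-n}^{-1})$ uses $X_0$ and the data $\mathcal D_{-n}^{-1}=((X_t,Y_t))_{-n\le t\le-1}$ to estimate
$$M=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}.$$
It is weakly universally consistent if $\mathbf E|m_n-M|^2\to0$ for every such process.

Ornstein (1978), Morvai, Yakowitz and Györfi (1996) and Morvai, Yakowitz and Algoet (1997) showed that conditional distributions given the infinite past can be learned without mixing conditions. Jones, Kohler and Walk (2011) constructed a weakly universally consistent estimate by combining localized least squares estimates and averaging over sample sizes. They proposed splines as building blocks, since these might give a much smaller error for smooth regression functions, but proved no rate. We ask how much can be gained from smoothness under their assumptions.

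For independent data the optimal rate at smoothness $p$ is $n^{-2p/(2p+d)}$ (Stone (1982)), and the exact constant for Sobolev balls is known (Pinsker (1980), Nussbaum (1985)). With a uniform design, a second moment suffices for this rate. Heavy tails can slow down the least squares estimate (Han and Wellner (2019)), but another estimate then does better.

For bounded responses and $p>d/2$, the same rate holds, up to logarithms, in the prediction of individual sequences (Rakhlin and Sridharan (2014), Jézéquel, Gaillard and Rudi (2019)). Averaging transfers it to all stationary sequences. So neither heavy tails nor dependence alone changes the optimal exponent. Known losses due to dependence include those caused by long-range correlated errors in regression estimation (Yang (2001)) and a logarithmic factor in the prediction of finite Markov chains (Han, Jana and Wu (2021)).

We show that heavy tails and dependence together change the exponent, for every estimate and even when the errors are uncorrelated. If the response has tail index $r>2$, then smoothness beyond $rd/4$ does not improve the rate. More generally, we determine the minimax rate for every square integrable tail bound, and the minimax constant whenever the classical rate survives.

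The upper and lower bounds reflect the same mechanism. A stationary process can leave a region for $n$ steps and, on returning, present its responses in decreasing order of magnitude. The largest responses then fall on the observations with the largest leverage. This ordering cannot be seen in the distribution of $(X_0,Y_0)$.

The estimate is constructed in Section 2. Section 3 states the results and derives their consequences, and Section 4 proves the two theorems.

## 2 Definition of the estimate

Fix $p>d/2$ and $C>0$, and put
$$\alpha=\frac d{2p}\in(0,1),\qquad \gamma=\frac1{1+\alpha}=\frac{2p}{2p+d}.$$
For $f:\mathbb R^d\to\mathbb R$ of period one in each coordinate, with Fourier coefficients $\hat f(k)$, let
$$\|f\|_p^2=\sum_{k\in\mathbb Z^d}w_k|\hat f(k)|^2,\qquad w_k=1+|2\pi k|^{2p},\qquad W=\{f:\|f\|_p\le C\}.$$
We have $\#\{k:w_k\le x\}\sim vx^\alpha$, where $v$ is the volume of the unit ball divided by $(2\pi)^d$. Hence $\sum_k1/w_k<\infty$, and the functions in $W$ are continuous and bounded by $B=C(\sum_k1/w_k)^{1/2}$.

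Given a sequence $(x_0,y_0),(x_1,y_1),\dots$, first predict $y_t$ by $g_t=f_t(x_t)$, where
$$f_t=\arg\min_{f\in W}\Big\{\lambda_t\|f\|_p^2+\sum_{s<t}(y_s-f(x_s))^2+f(x_t)^2\Big\}.$$
This is a constrained form of the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Define the leverage and the cost of step $t$ by
$$h_t(\lambda)=\sup_{0<\|f\|_p<\infty}\frac{f(x_t)^2}{\lambda\|f\|_p^2+\sum_{s\le t}f(x_s)^2},\qquad c_t=\min\{y_t^2h_t(\lambda_t),\,4B|y_t|\}.$$
In the spirit of Auer, Cesa-Bianchi and Gentile (2002), choose the penalty from the data:
$$\lambda_0=1,\qquad\lambda_{t+1}=\lambda_t+c_t.\tag{1}$$

To retain universal consistency we mix $g_t$ with a weakly universally consistent estimate, for instance that of Jones, Kohler and Walk (2011, Corollary 1). Let $\hat m_t$ be its forecast of $y_t$, with $\hat m_0=0$, and let $T_b$ denote truncation to $[-b,b]$. For $n\ge3$ put
$$\Delta_t=T_{\log n}(\hat m_t)-g_t,\qquad\bar g_t=g_t+\beta_t\Delta_t.$$
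Here $\beta_0=0$, and $\beta_{t+1}$ is the point of $[0,1]$ closest to
$$\beta_t+2\,\frac{\log n}n\,(y_t-\bar g_t)\Delta_t.$$
Thus $\bar g_t$ is a function of the current covariate and the $t$ preceding observations. With $N=n+1$, our estimate is the average over sample sizes
$$m_n(X_0,\mathcal D_{-n}^{-1})=\frac1N\sum_{t=0}^n\bar g_t(X_0,\mathcal D_{-t}^{-1}).\tag{2}$$
It depends on $p$ and $C$, but uses no information about the tail of $Y_0$.

## 3 Main results

The excess error of an estimate $\tilde m_n$ under a process distribution $P$ is
$$\begin{aligned}\mathcal E(\tilde m_n,P)&=\mathbf E|\tilde m_n-M|^2-\inf_{f\in W}\mathbf E|f(X_0)-M|^2\\&=\mathbf E|Y_0-\tilde m_n|^2-\inf_{f\in W}\mathbf E|Y_0-f(X_0)|^2.\end{aligned}$$
For a class $\mathcal P$, let $R_n(\mathcal P)=\inf_{\tilde m_n}\sup_{P\in\mathcal P}\mathcal E(\tilde m_n,P)$, where the infimum is over all measurable estimates. Throughout, $U$ is uniform on $(0,1)$.

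**Definition 1.** *A tail bound is a nonincreasing, square integrable function $q:(0,1)\to(0,\infty)$. The class $\mathcal P(q)$ consists of all stationary and ergodic processes with*
$$\mathbf P\{|Y_0|>y\}\le\mathbf P\{q(U)>y\}\qquad(y\ge0).$$
*Its subclass $\mathcal P_0(q)$ is defined by three further conditions: $X_0$ is uniform on $[0,1)^d$, $|Y_0|$ is independent of $X_0$, and $M=m(X_0)$ for some $m\in W$.*

On $\mathcal P_0(q)$ the errors $Y_t-m(X_t)$ are martingale differences, $\operatorname{Var}(Y_0\mid X_0)$ is bounded, and the excess error is the mean squared error $\mathbf E|\tilde m_n-M|^2$ itself.

Put $q_n(u)=\min\{q(u),q(1/n)\}$. Let $\delta_n$ be the unique positive solution of
$$n\delta^{1+\alpha}=\int_0^1q_n(u)^2(u+\delta)^{\alpha-1}du,\tag{3}$$
and set
$$e_n=\int_0^{1/n}q(u)\,du,\qquad\rho_n=\delta_n+e_n.$$
The right side of (3) is at most $\delta^{\alpha-1}\int q^2$, and it is bounded away from zero for $\delta\le1$. Hence, for some $c>0$,
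$$cn^{-\gamma}\le\delta_n\le\Big(\frac1n\int_0^1q^2\Big)^{1/2}.\tag{4}$$

**Theorem 1.** *Let $p>d/2$ and $C>0$. The estimate (2) is weakly universally consistent. For every tail bound $q$ there are constants $K_1,K_2\in(0,\infty)$, depending on $p,d,C,q$, such that for all large $n$*
$$K_1\rho_n\le R_n(\mathcal P_0(q))\le R_n(\mathcal P(q))\le\sup_{P\in\mathcal P(q)}\mathcal E(m_n,P)\le K_2\rho_n.$$

Whether the classical rate survives is decided by the quantity
$$\sigma_\alpha^2(q)=\alpha\int_0^1q(u)^2u^{\alpha-1}du=\int_0^\infty\mathbf P\{q(U)^2>s\}^{\alpha}ds.$$
It is finite exactly when $q$ lies in the Lorentz space $L_{4p/d,\,2}$.

**Corollary 1.** *Let $p>d/2$, and let $R_n$ denote either $R_n(\mathcal P_0(q))$ or $R_n(\mathcal P(q))$.*

*(a) $R_n=O(n^{-2p/(2p+d)})$ if and only if $\sigma_\alpha^2(q)<\infty$.*

*(b) If $q(u)=u^{-1/r}$ with $r>2$, then*
$$R_n\asymp\begin{cases}n^{-2p/(2p+d)},&r>4p/d,\\ (\log n/n)^{2p/(2p+d)},&r=4p/d,\\ n^{-r/(r+2)},&r<4p/d.\end{cases}$$

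*(c) $R_n=o(n^{-1/2})$ for every tail bound. For every positive sequence $\varepsilon_n\to0$ there is a tail bound, the same for all $p$ and $C$, with $\limsup_n\sqrt n\,R_n/\varepsilon_n=\infty$.*

**Proof.** (a) The integrand in (3) at $\delta=\delta_n$ is bounded by $q(u)^2u^{\alpha-1}$ and converges to it. By Fatou's lemma, $n\delta_n^{1+\alpha}\to\sigma_\alpha^2(q)/\alpha$. If this limit is finite, monotonicity gives $q(u)^2u^\alpha\le\sigma_\alpha^2(q)$. Then $e_n=O(n^{-1+\alpha/2})=o(n^{-\gamma})$.

(b) Split the integral in (3) at $\delta$. For $1/n\le\delta\le1/2$ its order in the three cases is $1$, $\log(1/\delta)$ and $\delta^{\alpha-2/r}$, respectively. Solving (3) gives the stated orders. The term $e_n\asymp n^{-1+1/r}$ is smaller in each case.

(c) By (3), (4) and dominated convergence,
$$n\delta_n^2\le\int_0^1q(u)^2\Big(\frac{\delta_n}{u+\delta_n}\Big)^{1-\alpha}du\to0.$$
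Also $ne_n^2\le\int_0^{1/n}q^2\to0$. For the second assertion choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le4^{-j}$, and let $q=1+\sum_j2^{-j}\sqrt{n_j}\,\mathbb 1_{(0,1/n_j]}$. This is a tail bound, and $e_{n_j}\ge2^{-j}/\sqrt{n_j}$. □

The slower rates are caused by dependence. Take any process in $\mathcal P_0(q)$ and replace the data by independent copies of $(X_0,Y_0)$. The orthogonal series estimate using the frequencies with $w_k\le x$ has error at most
$$\frac{C^2}x+\frac{\#\{k:w_k\le x\}}n\int_0^1q^2.$$
For $x=n^\gamma$ this is $O(n^{-\gamma})$, whatever the tail bound. For example, with $d=1$, $p=2$ and $r=3$, the rate $n^{-4/5}$ for independent data becomes $n^{-3/5}$.

Our second theorem shows that $\sigma_\alpha^2(q)$ is the exact noise level of the problem. It exceeds $\int q^2$ unless $q$ is constant.

**Theorem 2.** *Let $p>d/2$ and $C>0$, and let $q$ be a tail bound with $\sigma_\alpha^2(q)<\infty$. With $\kappa=\pi\alpha/\sin(\pi\alpha)$,*
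$$\lim_{n\to\infty}n^{\gamma}R_n(\mathcal P(q))=\Big(1+\frac1\alpha\Big)C^{2(1-\gamma)}\big(v\kappa\,\sigma_\alpha^2(q)\big)^{\gamma}.$$
*The limit is attained by the estimate (2) when (1) is replaced by*
$$\lambda_t=N\Big(\frac{v\kappa\,\sigma_\alpha^2(q)}{nC^2}\Big)^\gamma\qquad(0\le t\le N).\tag{5}$$
*This estimate is also weakly universally consistent.*

Thus averaging over sample sizes loses nothing on $\mathcal P(q)$, not even in the constant. For $\mathcal P_0(q)$ we determine only the order. All our lower bounds are minimax bounds, so the unfavourable process may depend on $n$.

## 4 Proofs

The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Let $\tau_1,\tau_2,\dots$ be the real trigonometric orthonormal basis on $[0,1)^d$, ordered by the length of the frequency. These functions are bounded by $\sqrt2$ and orthogonal with respect to $\|\cdot\|_p$, and $\|\tau_j\|_p^2\sim(j/v)^{1/\alpha}$.

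### 4.1 Auxiliary results

**Lemma 1.** *With either (1) or (5), the estimate (2) is weakly universally consistent, and*
$$\mathcal E(m_n,P)\le\frac1N\mathbf E\Big\{C^2\lambda_N+\sum_{t=0}^nc_t\Big\}+K(1+\mathbf EY_0^2)\frac{(\log n)^5}n,$$
*where $\lambda_N$ and $c_t$ are computed from $(X_0,Y_0),\dots,(X_n,Y_n)$.*

**Proof.** Let
$$F_t(f)=\lambda_t\|f\|_p^2+\sum_{s<t}\big(f(x_s)^2-2y_sf(x_s)\big),\qquad V_t=\min_WF_t.$$
The function $f_t$ minimizes the quadratic functional $F_t(f)+f(x_t)^2$ over the convex set $W$. So for $f\in W$ and $z=f(x_t)-g_t$, the definition of $h_t$ gives
$$F_t(f)+f(x_t)^2\ge V_t+g_t^2+z^2/h_t(\lambda_t).$$
Since $|z|\le2B$, we have $z^2/h_t(\lambda_t)-2y_tz\ge-c_t$. Subtracting $2y_tf(x_t)$ and using $\lambda_{t+1}\ge\lambda_t$, we get
$$V_{t+1}\ge V_t+g_t^2-2y_tg_t-c_t.$$
As $V_0=0$, summation yields, for every $f\in W$,
$$\sum_{t=0}^n(y_t-g_t)^2\le\sum_{t=0}^n(y_t-f(x_t))^2+C^2\lambda_N+\sum_{t=0}^nc_t.\tag{6}$$

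For the mixing step we use the argument of Zinkevich (2003). Put $\eta=(\log n)/n$ and $r_t=2(y_t-\bar g_t)\Delta_t$. For $\beta\in[0,1]$, convexity and the definition of $\beta_{t+1}$ give
$$(y_t-\bar g_t)^2-(y_t-g_t-\beta\Delta_t)^2\le r_t(\beta-\beta_t)\le\frac{(\beta_t-\beta)^2-(\beta_{t+1}-\beta)^2}{2\eta}+\frac{\eta r_t^2}2.$$
Moreover $r_t^2\le K(1+y_t^2)(\log n)^4$. Jensen's inequality and stationarity now imply
$$\mathbf E|Y_0-m_n|^2\le\frac1N\sum_{t=0}^n\mathbf E|Y_t-g_t-\beta\Delta_t|^2+\frac{\beta^2}{2\log n}+K(1+\mathbf EY_0^2)\frac{(\log n)^5}n.$$
Taking $\beta=0$ and using (6) proves the stated bound.

For $\beta=1$, the $t$-th expectation equals
$$\mathbf E|Y_0-M|^2+\mathbf E|T_{\log n}(\hat m_t(X_0,\mathcal D_{-t}^{-1}))-M|^2.$$
The last term is at most $2\mathbf E|\hat m_t-M|^2+2\mathbf E|T_{\log n}(M)-M|^2$, and also at most $2(\log n)^2+2\mathbf EM^2$. Hence its average over $t\le n$ tends to zero, which proves consistency. □

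The next lemma bounds the total leverage of every subset of the sample. It is a form of the elliptical potential argument (cf. Lattimore and Szepesvári (2020), Chapter 19). Put
$$\Gamma(x)=\sum_k\log(1+x/w_k).$$
This function is increasing and concave. From $\#\{k:w_k\le x\}\sim vx^\alpha$ and $\int_0^\infty\log(1+t^{-1/\alpha})dt=\kappa/\alpha$ we obtain
$$\Gamma'(x)\le K(1+x)^{\alpha-1},\qquad\Gamma(x)\le Kx^\alpha,\qquad\Gamma(x)\sim\frac{v\kappa}\alpha x^\alpha\quad(x\to\infty).\tag{7}$$

**Lemma 2.** *For every $P\in\mathcal P(q)$, $\delta>0$ and $T\in(0,\infty]$,*
$$\mathbf E\sum_{t=0}^n\min\{Y_t^2,T^2\}\,h_t(N\delta)\le\int_0^{T^2}\Gamma\Big(\frac{\mathbf P\{q(U)^2>s\}}\delta\Big)ds.$$

**Proof.** We first show that, for every sequence of covariates and every $S\subseteq\{0,\dots,n\}$,
$$\sum_{t\in S}h_t(\lambda)\le\Gamma(|S|/\lambda).\tag{8}$$
Let $\Phi_t=((\lambda w_k)^{-1/2}e^{2\pi ik\cdot x_t})_k\in\ell_2$ and $Q_t=I+\sum_{s\in S,\,s\le t}\Phi_s\Phi_s^*$, with $Q_{-1}=I$. Deleting the terms with $s\notin S$ from the denominator of $h_t$ can only increase it. So for $t\in S$,
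$$h_t(\lambda)\le\Phi_t^*Q_t^{-1}\Phi_t=1-\frac{\det Q_{t-1}}{\det Q_t}\le\log\frac{\det Q_t}{\det Q_{t-1}}.$$
The determinants exist because $Q_t-I$ has finite rank. The diagonal entries of $Q_n$ are $1+|S|/(\lambda w_k)$. Hadamard's inequality, applied to finite sections and passed to the limit, proves (8).

Now write
$$\sum_t\min\{Y_t^2,T^2\}h_t=\int_0^{T^2}\sum_{t:Y_t^2>s}h_t\,ds.$$
Apply (8) to the inner sum, and then Jensen's inequality to the concave function $\Gamma$. □

The third lemma provides the lower bounds of Theorem 1. It combines Assouad's method (cf. Tsybakov (2009)) with a process that pushes all earlier information out of the observation window. Han, Jana and Wu (2021) used such a loss of information for Markov chains.

**Lemma 3.** *Fix a tail bound $q$ and $K_0\ge1$. Let $1\le k\le n/2$, and let $(A_i,\psi_i)$, $1\le i\le k$, be pairs of nonnegative random variables with*
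$$\mathbf EA_i\psi_i=1,\qquad\frac1n\sum_{i=1}^k\mathbf P\{A_i>y\}\le\mathbf P\{U\le k/n,\ q(U)>y\}\quad(y\ge0).$$
*Let $a_1,\dots,a_J\ge0$ and $t_1,\dots,t_J\in\{1,\dots,k\}$, and put $a^2=\sum_jj^{1/\alpha}a_j^2$. Assume that, for all $i$ and $j$,*
$$a^2\le K_0,\qquad a^2\psi_i^2\le K_0\ \text{ a.s.},\qquad a_j^2\sum_{i\le t_j}\mathbf E\psi_i^2\le K_0.$$
*Then $R_n(\mathcal P_0(q))\ge c\sum_j(t_j/n)a_j^2$, where $c>0$ depends only on $p,d,C,q,K_0$.*

**Proof.** For $k<i\le n$, let $A_i$ be distributed as $q(U)$ given $U>k/n$, and let $\psi_i=1/\mathbf EA_i\le1/\int_{1/2}^1q$.

Let $H_0$ be the half of $[0,1)^d$ with first coordinate below $1/2$, and let $H_1$ be the other half. Let $H'\subset H_0$ be the slab with first coordinate in $[1/8,3/8)$. Fix a smooth periodic function $\chi$ with values in $[0,1]$ that equals one on $H'$ and zero on $H_1$. For $s\in\{-1,1\}^J$ put
$$m_s(x)=\varepsilon\chi(x)\sum_js_ja_j\tau_j(4x).$$
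Multiplication by $\chi$ is bounded with respect to $\|\cdot\|_p$, so $\|m_s\|_p\le K\varepsilon a$ and $\sup|m_s|\le K\varepsilon a$. Choose $\varepsilon=\varepsilon(p,d,C,q,K_0)>0$ so small that
$$m_s\in W,\qquad|m_s|\psi_i\le1/2\quad(i\le n),\qquad22\varepsilon^2K_0\le1.$$

The process $P_s$ alternates between $n$ steps in $H_0$ and $n$ steps in $H_1$. The phase at time zero is uniform on the $2n$ possibilities, and the steps are independent given the phase. At step $i$ of a visit to either half, draw $X$ uniformly from that half, and independently draw a copy $(A,\psi)$ of $(A_i,\psi_i)$. Then draw a sign $\xi$ with conditional mean $m_s(X)\psi$, and put $Y=A\xi$.

A sequence of independent, identically distributed blocks with a uniform phase is stationary and ergodic. The variable $X_0$ is uniform. The variable $|Y_0|$ is independent of $X_0$ and stochastically dominated by $q(U)$. Given the phase, the past and $X_0$, the mean of $Y_0$ is $m_s(X_0)$. Hence $P_s\in\mathcal P_0(q)$.

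Condition on time zero being step $t$ of a visit to $H_0$. The data then consist of the first $t-1$ steps of this visit and of steps in $H_1$, whose distribution does not depend on $s$. The point $X_0$ is uniform on $H_0$ and independent of the data. For any estimate $\tilde m_n$ put
$$\theta_j=4\int_{H'}\tilde m_n(x,\mathcal D_{-n}^{-1})\tau_j(4x)\,dx.$$
The functions $2\tau_j(4\,\cdot)$ are orthonormal on $H'$. By Bessel's inequality the conditional error is at least
$$\tfrac12\sum_j\mathbf E_s(\theta_j-\varepsilon s_ja_j)^2.$$

The Kullback–Leibler divergence between signs with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Thus, even if all pairs $(A,\psi)$ are revealed, changing $s_j$ changes the distribution of the data by a divergence of at most
$$\tfrac{32}3\,\varepsilon^2a_j^2\sum_{i<t}\mathbf E\psi_i^2.$$
For $t\le t_j$ this is at most $1/2$, so the total variation distance is at most $1/2$.

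Since $(\theta-b)^2+(\theta+b)^2\ge2b^2$, the average over $s$ of $\mathbf E_s(\theta_j-\varepsilon s_ja_j)^2$ is then at least $\varepsilon^2a_j^2/2$. Each phase has probability $1/(2n)$. The error averaged over $s$ is therefore at least $\varepsilon^2\sum_jt_ja_j^2/(8n)$. □

### 4.2 Proof of Theorem 1

Consistency is contained in Lemma 1. Write $\delta=\delta_n$. By (4) and $e_n\to0$, we may assume that $n\ge4$, $1/n\le\delta\le1/4$ and $e_n\le1/4$.

*In the first step* we prove the upper bound. Let $T=q(1/n)$. If the penalty (1) reaches $N\delta$, then its value at the first such time is at most $1+N\delta+4B\max_{t\le n}|Y_t|$. From that time on, $h_t(\lambda_t)\le h_t(N\delta)$. Consequently
$$\lambda_N\le1+N\delta+4BT+8B\sum_{t=0}^n|Y_t|\mathbb 1_{\{|Y_t|>T\}}+\sum_{t=0}^n\min\{Y_t^2,T^2\}h_t(N\delta).$$
We have $T\le ne_n$ and $\mathbf E|Y_0|\mathbb 1_{\{|Y_0|>T\}}\le e_n$. By Lemma 2, Fubini's theorem, (7) and (3), the expectation of the last sum is at most
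$$\int_0^1q_n(u)^2\,\delta^{-1}\Gamma'(u/\delta)\,du\le K\delta^{-\alpha}\int_0^1q_n(u)^2(u+\delta)^{\alpha-1}du=Kn\delta.$$
So $\mathbf E\lambda_N\le Kn\rho_n$. Since $\sum_tc_t\le\lambda_N$ and $(\log n)^5/n=o(\delta_n)$, Lemma 1 gives the upper bound.

*In the second step* we show that $R_n:=R_n(\mathcal P_0(q))\ge ce_n$. Let $k=\lceil ne_n\rceil$, let $U'$ be uniform on $(0,k/n)$, and take
$$A_i=q(U'),\qquad\psi_i=\frac k{ne_n}\mathbb 1_{\{U'\le1/n\}}.$$
Then $\mathbf EA_i\psi_i=1$. Both $\psi_i^2$ and $\sum_{i\le k}\mathbf E\psi_i^2$ are at most $(k/(ne_n))^2$, which is bounded because $ne_n\ge q(1/2)$. Apply Lemma 3 with $J=1$, $a_1=1$ and $t_1=k$.

*In the third step* we show that
$$R_n\ge c\min\{\delta,I_1\},\qquad I_1=\frac1{n\delta}\int_0^\delta q_n(u)^2du.\tag{9}$$
Let $k=\lceil n\delta\rceil\le2n\delta$, let $U'$ be uniform on $(0,k/n)$, and take
$$A_i=q_n(U'),\qquad V=\mathbf EA_i^2,\qquad\psi_i=A_i/V.$$
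Since $A_i\le q(1/n)$ and $V\ge q(1/n)^2/k$, we have $\psi_i^2\le k/V$. Also $\sum_{i\le k}\mathbf E\psi_i^2=k/V$. Lemma 3 with $J=1$, $a_1^2=\min\{1,V/k\}$ and $t_1=k$ gives $R_n\ge c\min\{k/n,V/n\}$. As $V/n\ge I_1/2$, this proves (9).

*In the fourth step* we show that
$$R_n\ge c\min\{\delta,I_2\},\qquad I_2=\frac1{n\delta^\alpha}\int_\delta^1q(u)^2u^{\alpha-1}du.\tag{10}$$
Here the responses appear in decreasing order of magnitude. Take
$$k=\lfloor n/2\rfloor,\qquad A_i=q(i/n),\qquad\psi_i=1/A_i\le1/q(1/2).$$
Put $u_j=\delta j^{1/\alpha}$, and let $J$ be the last index with $u_J\le1/2$. Define
$$S=\frac1n\sum_{j\le J}q(u_j)^2,\qquad t_j=\lfloor nu_j\rfloor,\qquad a_j^2=\min\Big\{1,\frac\delta S\Big\}\frac{q(u_j)^2}{nu_j}.$$
Then $\sum_jj^{1/\alpha}a_j^2\le1$ and $\sum_{i\le t_j}\psi_i^2\le nu_j/q(u_j)^2$, so Lemma 3 applies. Since $t_j\ge nu_j/2$, it gives $R_n\ge c\min\{S,\delta\}$.

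By monotonicity of $q$,
$$S\ge\frac1n\int_1^{(2\delta)^{-\alpha}}q(\delta x^{1/\alpha})^2dx=\frac\alpha{n\delta^\alpha}\int_\delta^{1/2}q(u)^2u^{\alpha-1}du\ge\frac\alpha3I_2.$$
The last inequality uses $\delta\le1/4$ and the fact that the integrand is nonincreasing. This proves (10).

Finally, (3) implies $\delta\le I_1+I_2$. Hence (9) and (10) give $R_n\ge c\delta$. Together with the second step, $R_n\ge c\rho_n$. □

### 4.3 Proof of Theorem 2

Write $\sigma^2=\sigma_\alpha^2(q)$.

*In the first step* we prove the upper bound. Let $\delta=(v\kappa\sigma^2/(nC^2))^\gamma$. By Lemma 1, Lemma 2 with $T=\infty$, (7) and dominated convergence,
$$\sup_{P\in\mathcal P(q)}\mathcal E(m_n,P)\le C^2\delta+(1+o(1))\frac{v\kappa\sigma^2}{\alpha n\delta^\alpha}+o(n^{-\gamma})=(1+o(1))\Big(1+\frac1\alpha\Big)C^2\delta.$$
This is the asserted value. Consistency again follows from Lemma 1.

For the lower bound we divide the cube into many cells, as is customary in proofs of Pinsker-type theorems. Within each cell the magnitudes of the responses decrease, and their conditional means follow a ridge regression forecast.

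*In the second step* we choose a local basis, using the standard smooth-window construction. Fix $\eta\in(0,1/2)$ and a smooth real function $\chi$, compactly supported in $(0,1+\eta)^d$, with $\sum_{z\in\mathbb Z^d}\chi(x+z)^2=1$. The functions
$$\varphi_j(x)=(1+\eta)^{d/2}(\chi\tau_j)((1+\eta)x)$$
are orthonormal and compactly supported in $(0,1)^d$. Let
$$\nu_j=(2\pi)^{-d}\int|\xi|^{2p}|\tilde\varphi_j(\xi)|^2d\xi,$$
where the tilde denotes the Fourier transform on $\mathbb R^d$. If $\tau_j$ has frequency $k$, the transform of $\chi\tau_j$ is a combination of the translates of $\tilde\chi$ by $\pm2\pi k$. Since $\tilde\chi$ decreases rapidly,
$$\nu_j\sim(1+\eta)^{2p}(j/v)^{1/\alpha}\qquad(j\to\infty).\tag{11}$$
Fix $J$ and numbers $z_1,\dots,z_J>0$, and write $\varphi=(\varphi_1,\dots,\varphi_J)^\top$. Until the last step, constants may depend on these choices.

*In the third step* we construct a random block $(U_t,Y_t)_{1\le t\le\ell}$ and study it as $\ell\to\infty$. Put
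$$\ell'=\lfloor(1-\eta)\ell\rfloor,\qquad b(u)=q(\max\{u,\eta\}),\qquad b_t=b(t/\ell),\qquad D_t=\operatorname{diag}\Big(\frac1{t/\ell+z_j}\Big).$$
For $t\le\ell'$, let $U_t$ be uniform on $[0,1)^d$ and independent of the earlier steps. Given $U_t$ and the earlier steps, let $Y_t=\pm b_t$ have conditional mean $\mu_t=T_{b_t}(\mu_t')$, where
$$\mu_t'=\ell^{-1/2}\varphi(U_t)^\top D_tS_{t-1},\qquad S_t=\ell^{-1/2}\sum_{s\le t}Y_s\varphi(U_s).$$
For $t>\ell'$ put $U_t=0$ and $Y_t=\mu_t=0$.

Let $\mathcal F_t$ be generated by the first $t$ steps. The increment $S_t-S_{t-1}$ is bounded by $K\ell^{-1/2}$, and its mean given $\mathcal F_{t-1}$ is bounded by $K|S_{t-1}|/\ell$. Hence
$$\mathbf E(1+|S_t|^4)\le(1+K/\ell)\,\mathbf E(1+|S_{t-1}|^4),$$
so $\mathbf E|S_t|^4\le K$. For $t\le\ell'$ we have $b_t\ge q(1-\eta)>0$, and therefore
$$\mathbf E(\mu_t-\mu_t')^2\le\mathbf E(\mu_t')^4/b_t^2=O(\ell^{-2}).$$

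Put $\theta_t=D_tS_t$. By orthonormality,
$$\mathbf E\{S_t-S_{t-1}\mid\mathcal F_{t-1}\}=\ell^{-1}D_tS_{t-1}+O(\ell^{-3/2})\quad\text{in }L_2.$$
Also $D_t-D_{t-1}=-D_t^2/\ell+O(\ell^{-2})$. The leading terms cancel, so the increment $\theta_t-\theta_{t-1}$ has conditional mean $O(\ell^{-3/2})$ in $L_2$. Its second moment matrix is $b_t^2D_t^2/\ell+O(\ell^{-3/2})$. Summing, we obtain uniformly in $t\le\ell'$
$$\mathbf E\theta_t\theta_t^\top=\operatorname{diag}(B_j(t/\ell))+o(1),\qquad B_j(u)=\int_0^u\frac{b(s)^2}{(s+z_j)^2}ds.\tag{12}$$
Since $\mathbf E\mu_t^2\le\ell^{-1}\mathbf E|D_tS_{t-1}|^2\le\ell^{-1}\mathbf E|\theta_{t-1}|^2$, it follows that
$$\sum_t\mathbf E\mu_t^2\le\sum_j\int_0^{1-\eta}B_j(u)\,du+o(1).\tag{13}$$

Let $\theta=\theta_{\ell'}$. This vector is centred, because the block's distribution is unchanged when all responses change sign. The function $g=\ell^{-1/2}\theta^\top\varphi$ improves on the zero forecast by
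$$Z_\ell=\sum_t\big(2Y_tg(U_t)-g(U_t)^2\big)=2\theta^\top D_{\ell'}^{-1}\theta-\theta^\top\Big(\frac1\ell\sum_{t\le\ell'}\varphi(U_t)\varphi(U_t)^\top\Big)\theta.$$
The matrix in parentheses is bounded and tends to $(1-\eta)I$ in $L_2$. Thus $\mathbf EZ_\ell^2\le K$, and by (12)
$$\mathbf EZ_\ell\to\sum_j(1-\eta+2z_j)B_j(1-\eta).$$
Subtracting (13) and integrating by parts gives
$$\liminf_{\ell\to\infty}\Big(\mathbf EZ_\ell-\sum_t\mathbf E\mu_t^2\Big)\ge G:=\sum_{j\le J}\int_0^{1-\eta}b(u)^2\Big(\frac1{u+z_j}+\frac{z_j}{(u+z_j)^2}\Big)du.\tag{14}$$

*In the fourth step* we assemble the blocks into a stationary process. Put
$$H=\sum_{j\le J}\nu_jB_j(1-\eta),\qquad L=\Big\lfloor\Big(\frac{(1-\eta)C^2n}H\Big)^{1/(2p+d)}\Big\rfloor,\qquad\ell=\Big\lceil\frac n{L^d-1}\Big\rceil.$$
For each $i\in\{0,\dots,L-1\}^d$, take an independent copy of the block, with final vector $\theta^{(i)}$, and move its covariates to $(i+U_t)/L$. Let $\omega$ be the concatenation of these $L^d$ blocks.

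For fixed $\omega$, let $P_\omega$ be the distribution of the periodic repetition of $\omega$ with a uniform phase. It is stationary and ergodic. It belongs to $\mathcal P(q)$, because the $t$-th response of each block is zero or at most $q(t/\ell)$ in absolute value.

We compare an arbitrary estimate with the periodic function given on $[0,1)^d$ by
$$f_\omega(x)=\ell^{-1/2}\sum_i\theta^{(i)\top}\varphi(Lx-i).$$
To bound its norm, let $\mathbf G$ be the Gram matrix of the functions $\varphi_j(L\cdot-i)$ with respect to $\|\cdot\|_p$. By convergence of Riemann sums, its diagonal entries are
$$L^{-2d}\sum_kw_k|\tilde\varphi_j(2\pi k/L)|^2=(1+o(1))L^{2p-d}\nu_j.$$
Its operator norm is at most $KL^{2p-d}$. For integer smoothness, including zero, this follows from the disjointness of the cells. For general $p$ it follows from the integer case by Hölder's inequality on the Fourier side.

The vectors $\theta^{(i)}$ are independent and centred, with bounded fourth moments. By (12), the quadratic form $\|f_\omega\|_p^2$ therefore satisfies
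$$\mathbf E\|f_\omega\|_p^2=(1+o(1))\frac{L^{2p}H}\ell\to(1-\eta)C^2,\qquad\operatorname{Var}\|f_\omega\|_p^2\le\frac{K\operatorname{tr}\mathbf G^2}{\ell^2}=O(L^{-d}).$$
So $f_\omega\in W$ with probability tending to one. Use $f_\omega$ as the competitor on this event and zero otherwise. Since $\mathbf EZ_\ell^2\le K$, the Cauchy–Schwarz inequality gives
$$\mathbf E_\omega\sup_{f\in W}\mathbf E_{P_\omega}\{Y_0^2-(Y_0-f(X_0))^2\}\ge\frac{\mathbf EZ_\ell-o(1)}\ell.$$

On the other hand, $n\le(L^d-1)\ell$. At step $t$ of a block, the observation window thus contains only the earlier steps of that block and steps of other blocks. When $\omega$ is random, the conditional mean of the response given the phase, the window and the current covariate is therefore $\mu_t$. Hence every estimate satisfies
$$\mathbf E_\omega\mathbf E_{P_\omega}\{Y_0^2-(Y_0-\tilde m_n)^2\}\le\frac1\ell\sum_t\mathbf E\mu_t^2.$$
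Subtracting, and using (14) and $1/\ell\sim L^d/n$, we conclude that
$$\liminf_{n\to\infty}n^\gamma R_n(\mathcal P(q))\ge G\Big(\frac{(1-\eta)C^2}H\Big)^{1-\gamma}.\tag{15}$$

*In the fifth step* we choose the parameters. Take $z_j=(j/T)^{1/\alpha}$ and let $J\to\infty$. The series $G$ and $H$ converge because $\alpha<1$, so (15) holds for their sums. We have
$$\int_0^\infty\frac{dx}{u+x^{1/\alpha}}=\kappa u^{\alpha-1},\qquad\int_0^\infty\frac{x^{1/\alpha}\,dx}{(u+x^{1/\alpha})^2}=\alpha\kappa u^{\alpha-1}.$$

Now let $T\to\infty$, and view the sums over $j$ as integrals of step functions of $x\in((j-1)/T,j/T]$. After normalization these are dominated by $K/(u+x^{1/\alpha})$, which is integrable on $(0,1)\times(0,\infty)$. With $\sigma_\eta^2=\alpha\int_0^{1-\eta}b(u)^2u^{\alpha-1}du$, dominated convergence and (11) give
$$\frac GT\to\Big(1+\frac1\alpha\Big)\kappa\sigma_\eta^2,\qquad\frac H{T^{1+1/\alpha}}\to(1+\eta)^{2p}v^{-1/\alpha}\kappa\sigma_\eta^2.$$
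Since $(1+1/\alpha)(1-\gamma)=1$, the powers of $T$ in (15) cancel, and its right side tends to
$$\Big(1+\frac1\alpha\Big)\Big(\frac{(1-\eta)C^2}{(1+\eta)^{2p}}\Big)^{1-\gamma}(v\kappa\sigma_\eta^2)^\gamma.$$
Finally let $\eta\to0$. Then $\sigma_\eta^2\uparrow\sigma^2$, and the lower bound agrees with the upper bound of the first step. □
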